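\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}
\newcommand{\Lg}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Reg}{\mathsf R}
\newcommand{\Vio}{\mathsf V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Actor--Critic Learning for Risk-Constrained Linear Quadratic Regulation at Optimal Regret and Violation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning of the risk-constrained linear quadratic regulator (RC-LQR) from one trajectory. The asymptotic guarantee of Li and Malikopoulos for this problem presumes known noise moments, strict feasibility, and a known compact convex set of stabilizing policies containing the optimum. We give an actor--critic method that starts from a single stabilizing gain and converges almost surely to the global optimum, in their setting even without strict feasibility. Under strict feasibility and with known moments, its regret and risk violation are $\tilde O(\sqrt T)$. If the noise law is unknown and has $p\ge4$ moments, they are $\tilde O(T^{\max\{1/2,\,2-p/4\}})$ in expectation and $\tilde O(T^{\max\{1/2,\,4/p\}})$ almost surely. Lower bounds show that the first exponent is optimal for every $p$, and the second for $p<8$.
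\end{abstract}

\begin{IEEEkeywords}
Risk-constrained LQR, actor--critic algorithm, heavy-tailed noise, regret, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

A controller that learns while operating a plant is judged both by the policy it reaches and by the price it pays on the way. For the linear quadratic regulator (LQR) with unknown dynamics and Gaussian noise, this price is well understood. The optimal regret after $T$ steps is of order $\sqrt T$ \cite{SF}, and this order is attainable almost surely up to logarithms \cite{LM}. Regret $\tilde O(\sqrt T)$ was recently obtained under per-step chance constraints as well, for Gaussian noise and with a strictly feasible initial policy \cite{HJA}.

The \emph{risk-constrained LQR} (RC-LQR) of Tsiamis et al.\ \cite{TK} is meant for skewed or heavy-tailed disturbances. It bounds the predictive variance of the state cost, so its constraint involves noise moments up to order four. Zhao, You and Ba\c sar showed that the average-cost problem has an affine solution \cite{ZYB1} and analyzed primal--dual policy gradient methods for it \cite{ZYB2}. Structured feedback and a related ergodic risk criterion are treated in \cite{Kwon} and \cite{TL}. These works concern the policy that is computed, and not the cost and risk accumulated during learning.

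Policy gradient and actor--critic methods converge globally for the unconstrained LQR \cite{Fazel,Yang}, and least-squares policy iteration has regret $\tilde O(T^{2/3})$ \cite{KTR}. The work closest to ours is that of Li and Malikopoulos \cite{Li}, who proposed an online actor--critic method for the RC-LQR. Their Theorems 1--3 assert almost sure convergence, with the policy tending to an equilibrium of a projected differential equation. The method uses the noise moments, the Slater condition, and a compact convex set of stabilizing policies that contains the unknown optimum. Its exploration noise never vanishes, and no rate is given.

We strengthen this result with a different actor--critic algorithm. Our contributions are the following.
\textbf{(1)} Given one stabilizing gain, the policy converges \emph{almost surely to the global optimum}. The learning trajectory itself attains the optimal average cost and meets the constraint. With four finite moments, either the Slater condition or knowledge of the moments can be dropped. With $p>4$ moments, both can.
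\textbf{(2)} Under the Slater condition we bound the \emph{regret} and the \emph{cumulative risk violation}. Up to logarithms, and without knowledge of $p$, the bounds are
\begin{center}
\begin{tabular}{l|cc}
 & in expectation & almost surely\\ \hline
known moments, $p\ge4$ & $T^{1/2}$ & $T^{1/2}$\\
unknown noise law, $p\ge4$ & $T^{\max\{1/2,\,2-p/4\}}$ & $T^{\max\{1/2,\,4/p\}}$
\end{tabular}
\end{center}
\textbf{(3)} We prove \emph{matching lower bounds}. For a generic noise law with a binding constraint, no controller improves on $T^{2-p/4}$ in expectation or on $T^{4/p}$ almost surely ($p<8$), even if it knows the system matrices. Thus six moments are exactly what the expected rate $\sqrt T$ requires, although estimating the risk at the root-$T$ rate requires eight.

Section II lists the tools we use, and Section III states the problem. Section IV presents the algorithm, and Section V proves the upper and lower bounds. An example is given in Section VI, and Section VII concludes.

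\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, $\mathbb B(a)$ for the centered ball of radius $a$, and $\Gamma_{\mathcal X}$ for projection onto $\mathcal X$. The letter $C$ denotes a positive deterministic constant that depends on the problem instance and may grow from line to line. The symbol $\tilde O$ hides a factor $C(\log T)^C$. In almost sure bounds the leading constant may be random.

\section{Preliminaries}

Three standard facts are used below. The first is the inequality of von Bahr and Esseen \cite{vBE}, applied to each coordinate.

\begin{lemma}\label{lem:vbe}
If $\{\xi_t\}$ is a martingale difference sequence in a Euclidean space and $1\le\alpha\le2$, then $\E\|\sum_t\xi_t\|^\alpha\le C\sum_t\E\|\xi_t\|^\alpha$, where $C$ depends only on the dimension.
\end{lemma}

The second follows from Markov's inequality and the Borel--Cantelli lemma.

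\begin{lemma}\label{lem:bc}
If $Y_k\ge0$ are integrable, then a.s.\ $Y_k\le k^{3/2}\,\E Y_k$ for all large $k$.
\end{lemma}

The third is Baire's theorem. A set is \emph{meager} if it is covered by countably many closed sets with empty interior.

\begin{lemma}\label{lem:baire}
In an open subset of a complete metric space, the complement of a meager set is dense.
\end{lemma}

\section{Problem Formulation}

The plant is
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,
\end{equation}
with unknown $(A,B)$ and deterministic $x_0$. Let $\F_t$ be generated by the states, inputs and controller randomness up to time $t$, so that $w_t$ is independent of $\F_t$. The stage cost and the stage risk are
\[
c_t=c(x_t,u_t)=x_t^\top Qx_t+u_t^\top Ru_t,\qquad
\varrho_t=\operatorname{Var}\big(x_{t+1}^\top Qx_{t+1}\mid\F_t\big).
\]
The RC-LQR problem is to minimize the long-run average of $\E c_t$ while keeping that of $\E\varrho_t$ at most a given $\iota>0$.

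\begin{assumption}\label{a1}
$Q\succeq0$, $R\succ0$, $(A,Q^{1/2})$ is detectable, and a gain $K^{\rm s}$ with $A-BK^{\rm s}$ Schur stable is known.
\end{assumption}

\begin{assumption}\label{a2}
The $w_t$ are i.i.d.\ with mean $\bar w$ and covariance $W\succ0$, and $\E\|w_t\|^p<\infty$ for some $p\ge4$.
\end{assumption}

Put $\tilde w=w-\bar w$, $M_3=\E[\tilde w\tilde w^\top Q\tilde w]$, $m_4=\operatorname{Var}(\tilde w^\top Q\tilde w)$, and
\begin{equation}\label{Omega}
z=\begin{bmatrix}x\\-1\end{bmatrix},\qquad
\Omega=\begin{bmatrix}4QWQ&-2QM_3\\-2M_3^\top Q&m_4-4\tr[(WQ)^2]-\iota\end{bmatrix}.
\end{equation}
Expanding the variance as in \cite{TK} gives
\begin{equation}\label{var}
z^\top\Omega z+\iota+4\tr[(WQ)^2]=\operatorname{Var}\big((x+\tilde w)^\top Q(x+\tilde w)\big)\ge0,
\qquad
\varrho_t-\iota=\E[z_{t+1}^\top\Omega z_{t+1}\mid\F_t].
\end{equation}
As in \cite{ZYB1,Li}, the benchmark is the class of affine policies $u=-Kx+b=-Xz$, where $X=[K,b]$. Let $\mathcal S$ be the set of those with $A-BK$ Schur stable. For $X\in\mathcal S$, let $\Phi_X$ and $\J(X)$ be the stationary means of $zz^\top$ and of the cost. The problem becomes
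\begin{equation}\label{prob}
\J^*=\min_{X\in\mathcal S}\J(X)\quad\text{s.t.}\quad\G(X):=\langle\Omega,\Phi_X\rangle\le0 .
\end{equation}

\begin{assumption}\label{a3}
Problem \eqref{prob} is feasible.
\end{assumption}

Assumptions \ref{a1}--\ref{a3} hold throughout. The \emph{Slater condition}, that $\G(X)<0$ for some $X\in\mathcal S$, is imposed only where stated. We say that the \emph{moments are known} if the controller is given $\Omega$, as in \cite{Li}. The regret and the violation are
\[
\Reg_T=\sum_{t<T}(c_t-\J^*),\qquad \Vio_T=\sum_{t<T}(\varrho_t-\iota).
\]

\begin{remark}
The violation is a signed sum, like the constraint itself. The inequality $\E\Vio_T\le0$ is the risk constraint of \cite{TK} on the horizon $T$, with budget $\iota T$.
\end{remark}

Choose $L_0$ with $A-L_0Q^{1/2}$ stable, and regard $L_0Q^{1/2}x_t+Bu_t+w_t$ as the input of this stable system. This shows that, for some $\lambda<1$ and under any controller,
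\begin{equation}\label{det}
\|x_t\|^2\le C\lambda^t+C\sum_{s<t}\lambda^{t-s}\big(c_s+\|w_s\|^2\big).
\end{equation}

\section{Actor-Critic Algorithm for RC-LQR}

We first quantify the geometry of the Lagrangian, allowing for an inexact $\Omega$ and a large multiplier. We then describe the algorithm.

\subsection{Supporting Results}

Call a symmetric matrix $\Lambda$ \emph{$r$-admissible} if $\|\Lambda\|\le r$ and $z^\top\Lambda z\ge-r$ for all $x$. By \eqref{var}, $\Omega$ is $r$-admissible for large $r$. The letter $\kappa$ denotes a quantity of the form $Cr^C$. For admissible $\Lambda$ and $\mu\ge0$, set
\[
\ell(x,u)=c(x,u)+\mu z^\top\Lambda z,\qquad \Lg_\Lambda(X,\mu)=\J(X)+\mu\langle\Lambda,\Phi_X\rangle .
\]

Let $\psi(x,u)$ list the monomials of degrees one and two. We identify a quadratic polynomial, modulo constants, with its vector of coefficients. On this space define $(\T_Xq)(x,u)=\E\,q(x',-Xz')$, where $x'=Ax+Bu+w$. For $X\in\mathcal S$ the action-value function is $\mathcal Q=\psi^\top\Theta$, with $\Theta=(I-\T_X)^{-1}\ell$. It satisfies
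\begin{equation}\label{bell}
\mathcal Q(x,u)=\ell(x,u)-\Lg_\Lambda(X,\mu)+\E\,\mathcal Q(x',-Xz').
\end{equation}
Define the matrix $H$ and the symmetric matrix $\Upsilon$ by
\begin{equation}\label{adv}
\mathcal Q(x,-Xz+v)=\mathcal Q(x,-Xz)-2v^\top Hz+v^\top\Upsilon v .
\end{equation}
Then $H=\mathcal H_X(\Theta)$ for a known linear map $\mathcal H_X$, which annihilates polynomials in $x$ alone. Since $z^\top\Lambda z$ is convex in $x$, we have $\Upsilon\succeq R$. Averaging \eqref{bell} over the stationary law of $X'=X+D\in\mathcal S$ gives the cost difference formula (cf.\ \cite{Fazel,ZYB2})
\begin{equation}\label{pd}
\Lg_\Lambda(X',\mu)-\Lg_\Lambda(X,\mu)=\tr\big[(2D^\top H+D^\top\Upsilon D)\Phi_{X'}\big].
\end{equation}
The next lemma records the coercivity and gradient dominance found in \cite{Fazel,ZYB2}, with constants polynomial in $r$.

\begin{lemma}\label{lem:geo}
Let $r$ be large, $\mathcal S_r=\{X\in\mathcal S:\J(X)\le r^3\}$ and $X^{\rm s}=[K^{\rm s},0]$. The following hold for $X\in\mathcal S_r$, $\mu\in[0,r]$ and $r$-admissible $\Lambda$.
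\begin{enumerate}
\item The set $\mathcal S_r$ is compact, and $\|(A-BK)^t\|\le\kappa(1-1/\kappa)^t$. The norms of $X$, $\Phi_X$, $\Phi_X^{-1}$, $(I-\T_X)^{-1}$, $H$ and $\Upsilon$ are at most $\kappa$. The matrices $\Phi_X,H,\Upsilon$ are $\kappa$-Lipschitz in $(X,\mu,\Lambda)$. If $\J(X)\le r^3/2$, then $X+\mathbb B(1/\kappa)\subset\mathcal S_r$.
\item $\Lg_\Lambda(\cdot,\mu)$ has a unique minimizer $\bar X(\mu,\Lambda)$ on $\mathcal S$. It lies in $\mathcal S_r$ and is $\kappa$-Lipschitz in $(\mu,\Lambda)$. The function
\[
d_\Lambda(X,\mu)=\big(\Lg_\Lambda(X,\mu)-\min\nolimits_{\mathcal S}\Lg_\Lambda(\cdot,\mu)\big)^{1/2}
\]
is $\kappa$-Lipschitz in $(X,\mu)$. The quantities $d_\Lambda$, $\|H\|$ and $\|X-\bar X(\mu,\Lambda)\|$ agree up to factors $\kappa$.
\item There is a constant $C_1$ such that $d_\Lambda(X^{\rm s},\mu)^2\le C_1r^2$, and every $X'\in\mathcal S$ with $d_\Lambda(X',\mu)^2\le C_1r^2$ has $\J(X')\le r^3/2$.
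\end{enumerate}
\end{lemma}

\emph{Proof:}
Taking expectations in \eqref{det} gives $\|\Phi_X\|\le\kappa$. The stationary covariance satisfies $\Sigma=W+(A-BK)\Sigma(A-BK)^\top\succeq W$. Hence $\|\Phi_X^{-1}\|\le\kappa$, and $\Sigma^{-1/2}(A-BK)\Sigma^{1/2}$ has operator norm at most $1-1/\kappa$. The inequality $\tr(RX\Phi_XX^\top)\le r^3$ bounds $X$, and compactness follows. Modulo constants, $\T_X^tq$ is $q$ composed with an affine map whose offset is at most $\kappa$ and whose linear part is at most $\kappa(1-1/\kappa)^t$. The Neumann series therefore bounds $(I-\T_X)^{-1}$.

The stationary mean, $\Sigma$ and $\Theta$ thus solve linear systems with polynomial data and with inverses bounded by $\kappa$. Stability and these bounds persist on $X+\mathbb B(1/\kappa)$, and differentiating the systems bounds the first derivatives there by $\kappa$. For points more than $1/\kappa$ apart, the Lipschitz bound follows from boundedness. This proves 1).

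We have $\Lg_\Lambda(X',\mu)\ge\J(X')-r^2$ on $\mathcal S$, and $\Lg_\Lambda(X^{\rm s},\mu)\le Cr^2$. This proves 3) and, by compactness, gives a minimizer $\bar X\in\mathcal S_r$. By \eqref{pd}, $H$ vanishes at $\bar X$, and with $\bar\Upsilon$ the value of $\Upsilon$ at $\bar X$,
\begin{equation}\label{gap}
d_\Lambda(X,\mu)=\big\|\bar\Upsilon^{1/2}(X-\bar X)\Phi_X^{1/2}\big\| .
\end{equation}
So $\bar X$ is unique, and $d_\Lambda$ is comparable to $\|X-\bar X\|$. Part 1) gives $\|H\|\le\kappa\|X-\bar X\|$, and \eqref{pd} with $X'=\bar X$ gives $d_\Lambda^2\le\kappa\|X-\bar X\|\|H\|$. Hence all three quantities are comparable. Applying this at $X=\bar X(\mu',\Lambda')$, where $\|H\|\le\kappa(|\mu-\mu'|+\|\Lambda-\Lambda'\|)$, shows that $\bar X$ is Lipschitz. Then $d_\Lambda$ is Lipschitz by \eqref{gap}.
\eop

We omit $\Lambda$ from the notation when $\Lambda=\Omega$. Define
\[
g(\mu)=\G(\bar X(\mu)),\qquad \mu^*=\inf\{\mu\ge0:g(\mu)\le0\}\in[0,\infty].
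\]

\begin{lemma}\label{lem:dual}
For admissible $\Lambda$, the map $\mu\mapsto\langle\Lambda,\Phi_{\bar X(\mu,\Lambda)}\rangle$ is continuous and nonincreasing. Problem \eqref{prob} has a unique solution $X^*$. Moreover:
\begin{enumerate}
\item Under the Slater condition, $\mu^*<\infty$, $X^*=\bar X(\mu^*)$, $\mu^*g(\mu^*)=0$, and
\begin{equation}\label{strong}
\operatorname{sgn}(\mu^*-\mu)\,g(\mu)\ge C^{-1}\min\{1,|\mu-\mu^*|\}\qquad(\mu\ge0).
\end{equation}
\item If the Slater condition fails, then $\bar X(\mu_i)\to X^*$ whenever $\liminf_i\mu_i\ge\mu^*$.
\end{enumerate}
\end{lemma}

\emph{Proof:}
Continuity and the existence of a solution follow from Lemma \ref{lem:geo}. By the definition of $d$,
\begin{equation}\label{mono}
(\mu'-\mu)\big(g(\mu)-g(\mu')\big)=d(\bar X(\mu),\mu')^2+d(\bar X(\mu'),\mu)^2 .
\end{equation}
The same identity holds for any admissible $\Lambda$, which proves monotonicity. If $g(\mu)\le0$ and $\mu g(\mu)=0$, then every solution $X^*$ satisfies $\Lg(X^*,\mu)\le\J^*\le\Lg(\bar X(\mu),\mu)$, and so equals $\bar X(\mu)$.

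1) For strictly feasible $X'$ we have $\mu g(\mu)\le\J(X')+\mu\G(X')<0$ when $\mu$ is large. Hence $\mu^*<\infty$, and the preceding observation applies at $\mu^*$. If $g(\mu^*)<0$, then $\mu^*=0$ and \eqref{strong} follows from monotonicity. Suppose $g(\mu^*)=0$. Since $H$ is affine in $\mu$, its value at $(X^*,\mu)$ is $(\mu-\mu^*)H^c$ for some $H^c$. If $H^c=0$, then $\bar X(\mu)=X^*$ and $g(\mu)=0$ for all $\mu$, which is false. So Lemma \ref{lem:geo}, with $r$ fixed, gives $d(X^*,\mu)\ge|\mu-\mu^*|/C$ for $|\mu-\mu^*|\le1$. Now \eqref{mono} proves \eqref{strong} in this range, and monotonicity extends it.

2) Here $\G\ge0$ on $\mathcal S$. If $\mu^*<\infty$, then $g(\mu)=0$ and $\bar X(\mu)=X^*$ for all $\mu\ge\mu^*$, and continuity gives the claim. Let $\mu^*=\infty$. From $\J(\bar X(\mu))+\mu g(\mu)\le\J^*$, the policies $\bar X(\mu)$ stay in a compact subset of $\mathcal S$, and their limit points as $\mu\to\infty$ are feasible. Thus $\Lg(\bar X(\mu),\mu)\to\J^*=\Lg(X^*,\mu)$ for every solution $X^*$. By \eqref{gap} and $\bar\Upsilon\succeq R$, we get $\bar X(\mu)\to X^*$, which also proves uniqueness.
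\eop

\subsection{Multi-Time-Scale Actor-Critic Algorithm}

Time is divided into epochs $k=1,2,\dots$, and the plant is never reset. Fix any $r_0\ge2$. In epoch $k$ we use
\[
N=2^k,\qquad r=r_0+\log k,\qquad \beta=k^{-1},\qquad \gamma=k^{-3},
\]
and an $r$-admissible estimate $\hat\Omega_k$ of $\Omega$. An epoch consists of a probing phase of $2k^2N$ steps and a control phase of $N^2$ steps.

\emph{Critic.} The probing phase applies $u_t=-K^{\rm s}x_t+\eta_t$, with independent $\eta_t\sim\mathcal N(0,I_m)$. It is cut into $k^2$ batches of $2N$ steps, and only the last $N$ transitions of each batch are used. Within a batch, put $\psi_t=\psi(x_t,u_t)$, $\omega_t=(1+\|\psi_t\|^2)^{-1}$ and $\bar\psi=\sum\omega_t\psi_t/\sum\omega_t$. Given $(X,\mu)$, take $\Lambda=\hat\Omega_k$ in $\ell$ and solve the linear temporal-difference equation
\begin{equation}\label{lstd}
\sum_t\omega_t(\psi_t-\bar\psi)\,\delta_t(\vartheta)=\vartheta,\qquad
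\delta_t(\vartheta)=\ell(x_t,u_t)+\big(\psi(x_{t+1},-Xz_{t+1})-\psi_t\big)^\top\vartheta .
\end{equation}
Set $\vartheta=0$ if the system is singular. The critic returns the entrywise median $\hat H(X,\mu)$ of the $k^2$ matrices $\mathcal H_X(\vartheta)$.

\emph{Actor and multiplier.} The control phase has $N$ rounds of $N$ steps. Round $j$ applies
\begin{equation}\label{input}
u_t=-K^{\rm s}x_t+\Gamma_{\mathbb B(N^2)}\big[K^{\rm s}x_t-X_jz_t\big],
\end{equation}
which equals $-X_jz_t$ unless the saturation is active. Let $\hat\Phi_j$ be the average of $z_tz_t^\top$ over the round. The two variables are then updated together:
\begin{equation}\label{upd}
X_{j+1}=X_j-\beta\hat H(X_j,\mu_j),\qquad
\mu_{j+1}=\Gamma_{[0,r]}[\mu_j+\gamma s_j],\qquad
s_j=\Gamma_{[-k,k]}\big[\langle\hat\Omega_k,\hat\Phi_j\rangle\big].
\end{equation}

\emph{Noise moments.} If the moments are known, the candidate for $\hat\Omega_{k+1}$ is $\Omega$. Otherwise, regress $x_{t+1}$ on $z_t$ by least squares over the first half of round $j$, and project the coefficient matrix onto $\mathbb B(k)$ to get $\hat F_j$. On the second half, form the residuals $e_t=x_{t+1}-\hat F_jz_t$. The candidate is \eqref{Omega}, computed from the central moments of the empirical law of all $N^2/2$ residuals.

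\begin{algorithm}[ht]
\caption{Actor-Critic Algorithm for RC-LQR}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $Q,R,\iota,K^{\rm s},r_0$. Set $\mu_0=0$ and $\hat\Omega_1=0$.
\FOR{$k=1,2,\dots$}
\STATE Run the probing phase.
\STATE \textbf{Warm-up:} from $X^{\rm s}$, iterate $X\leftarrow X-\beta\hat H(X,\mu_0)$ for $k^3$ steps (no new data). Call the result $X_0$.
\STATE \textbf{Control:} for $j=0,\dots,N-1$, apply \eqref{input} for $N$ steps and then update by \eqref{upd}.
\STATE Let $\hat\Omega_{k+1}$ be the candidate if it is $r$-admissible, and $0$ otherwise. Set $\mu_0\leftarrow\mu_N$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The primal--dual architecture and the quadratic critic follow \cite{Li}. Equation \eqref{lstd} is a weighted off-policy form of least-squares temporal differences \cite{BB,KTR}, and the actor takes a natural gradient step \cite{Fazel}. Medians of batch estimates \cite{HS}, geometric epochs \cite{SF} and a safeguard built on a known gain \cite{LM} are also established devices. The algorithm forms no estimate of $(A,B)$. The closed-loop regression $\hat F_j$ serves only to recover the moments that \cite{Li} takes as given.
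\end{remark}

\section{Theoretical Results}

We treat the critic, the actor and the multiplier in turn, and then prove the rates and their optimality. Statements about epoch $k$ are made for all $k$ beyond a deterministic threshold. We write $a\lesssim a'$ for $a\le Ck^Ca'$. Note that now $\kappa=k^{o(1)}$, and that times in epoch $k$ are of order $N^2$.

Up to the end of epoch $k$, the input differs from $-K^{\rm s}x_t$ by $\eta_t$ or by a vector of norm at most $N^2$. Since $A-BK^{\rm s}$ is stable,
\begin{equation}\label{crude}
\|x_t\|+\|u_t\|\le CN^2+y_t,\qquad \E y_t^4\le C .
\end{equation}
The first term decays geometrically during probing, so $\E\|x_t\|^4\le C$ when the control phase starts.

\begin{theorem}\label{thm:critic}
There is an event $\mathcal E_k$, determined by the end of the probing phase, with $\PP(\mathcal E_k^c)\lesssim N^{-8}$, on which
\[
\|\hat H(X,\mu)-H\|\le\kappa N^{-1/2}\qquad\text{for all }X\in\mathcal S_r,\ \mu\in[0,r].
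\]
Here $H$ is computed with $\Lambda=\hat\Omega_k$.
\end{theorem}

\emph{Proof:}
All bounds below are uniform over $r$-admissible $\Lambda$. First consider a batch started in the stationary law of the probing policy. By the ergodic theorem, $\bar\psi$ converges as $N\to\infty$, and so does
\[
\hat\Psi=\frac1N\sum_t\omega_t(\psi_t-\bar\psi)(\psi_t-\bar\psi)^\top .
\]
The kernel $\mathcal K$ of the limit consists of the quadratics that are a.s.\ constant under the stationary law. It may be nontrivial, for instance for discrete noise. Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. Almost surely $\psi_t-\bar\psi\in\mathcal K^\perp$.

Given $x$, the input has full support, and $x$ is not confined to a hyperplane because $W\succ0$. So every $q\in\mathcal K$ is a polynomial in $x$ alone. By stationarity, $\T_Xq=\E[q(x')\mid x,u]$ is then a.s.\ constant. Hence $\T_X\mathcal K\subset\mathcal K$ and $\mathcal H_X(\Pi\Theta)=H$. Moreover, $\Pi(I-\T_X)$ is invertible on $\mathcal K^\perp$, with inverse $\Pi(I-\T_X)^{-1}$.

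Let $\epsilon_t$ be $\psi(x_{t+1},-Xz_{t+1})$ minus its conditional mean given $\F_t$, and let $\hat E=N^{-1}\sum\omega_t(\psi_t-\bar\psi)\epsilon_t^\top$. Centering removes constants, so \eqref{lstd} reads
\[
\Xi\vartheta=\hat\Psi(I-\T_X)\Pi\Theta,\qquad \Xi=\hat\Psi(I-\T_X)-\hat E+I/N .
\]
The vector $\epsilon_t$ is the image of $D_t=z_{t+1}z_{t+1}^\top-\E[z_{t+1}z_{t+1}^\top\mid\F_t]$ under a fixed linear map of norm at most $\kappa$. The matrix $D_t$ does not depend on $X$, and $\E[\|D_t\|^2\mid\F_t]\le C(1+\|\psi_t\|)$. Thus $\omega_tD_t$ and $\omega_t\psi_t\otimes D_t$ are martingale differences with bounded variance.

It follows that, with probability at least $0.9$, all states and inputs of the batch have norm at most $N$, $\Pi/C\preceq\hat\Psi\preceq C\Pi$, and $\|\hat E\|\le\kappa N^{-1/2}$ for all $X\in\mathcal S_r$. Call such a batch good. For a good batch, $\Xi$ maps $\mathcal K^\perp$ onto itself with inverse bounded by $\kappa$, and $(I-\Pi)\Xi=(I-\Pi)/N$. Therefore $\|\Xi^{-1}\|\le\kappa N$ and $\vartheta\in\mathcal K^\perp$. The identity $\Xi(\vartheta-\Pi\Theta)=(\hat E-I/N)\Pi\Theta$ now gives $\|\vartheta-\Pi\Theta\|\le\kappa N^{-1/2}$.

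Couple each actual batch with a copy that has the same $(w_t,\eta_t)$ and an independent stationary initial state. The copies are i.i.d. By Hoeffding's inequality, more than half of them are good, except with probability $e^{-k^2/C}$. By \eqref{crude}, every actual batch starts in $\mathbb B(N^4)$, except with probability $Ck^2N^{-8}$. The data used from a batch then differ from those of its good copy by at most $CN^4e^{-N/C}$. On these data the coefficients of \eqref{lstd} have Lipschitz constants polynomial in $N$. Since $\|\Xi^{-1}\|\le\kappa N$, the solution changes by $o(N^{-1/2})$. So more than half of the actual batches satisfy the bound, and hence so does their median.
\eop

Next we show that the actor remains stabilizing without a projection. Write $d_j=d_{\hat\Omega_k}(X_j,\mu_j)$.

\begin{theorem}\label{thm:actor}
On $\mathcal E_k$, for arbitrary signals $s_j\in[-k,k]$, all $X_j$ lie in $\mathcal S_r$. Moreover $d_0\lesssim N^{-1/2}$, $\max_jd_j\le\kappa/k$, and
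\begin{equation}\label{drec}
d_{j+1}\le(1-\beta/\kappa)d_j+\kappa N^{-1/2}+\kappa|\mu_{j+1}-\mu_j| .
\end{equation}
\end{theorem}

\emph{Proof:}
Suppose $X_j\in\mathcal S$ and $d_j^2\le C_1r^2$. By Lemma \ref{lem:geo} and Theorem \ref{thm:critic}, both $X^+=X_j-\beta H$ and $X_{j+1}$ lie in $\mathcal S_r$. By \eqref{pd}, the step to $X^+$ lowers the Lagrangian by
\[
\beta\tr\big[H^\top(2I-\beta\Upsilon)H\Phi_{X^+}\big]\ge\beta d_j^2/\kappa .
\]
The Lipschitz property of $d_\Lambda$ gives \eqref{drec}. As $|\mu_{j+1}-\mu_j|\le k^{-2}$, the recursion preserves the inequality $d_j^2\le C_1r^2$. The same argument applies to the warm-up, where $\mu$ is frozen and the inequality holds at $X^{\rm s}$. Thus $d_0\le\kappa e^{-k^2/\kappa}+k\kappa N^{-1/2}$. Summing the geometric series in \eqref{drec} gives $d_j\le\kappa/k$.
\eop

Two statistical estimates are needed for the multiplier. Let $\mathcal A_k$ be the event that $\mathcal E_k$ holds and \eqref{input} never saturates in epoch $k$. Write $\E_kY=\E[Y1_{\mathcal A_k}]$, and on $\mathcal A_k$ put
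\[
\varepsilon_j=\|\hat\Phi_j-\Phi_{X_j}\|,\qquad Z=\max_{i\le N}\Big\|\sum_{j<i}(\hat\Phi_j-\Phi_{X_j})\Big\| .
\]

\begin{lemma}\label{lem:avg}
We have $\PP(\mathcal A_k^c)\lesssim N^{-6}$, $\E_k\varepsilon_j^2\le\kappa/N$ and $\E_kZ\le\kappa$. The sum of $c_t+\varrho_t$ over the probing phase, and the sum of $(c_t+\varrho_t)1_{\mathcal A_k^c}$ over the control phase, have expectations $\lesssim N$.
\end{lemma}

\emph{Proof:}
On $\mathcal E_k$, consider the \emph{ideal} control phase, which has the same initial state and noise but no saturation. It agrees with the actual one until the first saturation, and Theorem \ref{thm:actor} applies to it. Expectations for the ideal phase are taken on $\mathcal E_k$. For $s\le t$ within a round, endpoints included, Lemma \ref{lem:geo} gives
\begin{equation}\label{fourth}
\E[\|z_t\|^4\mid\F_s]\le\kappa\big(1+(1-1/\kappa)^{t-s}\|x_s\|^4\big).
\end{equation}
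Since $\kappa(1-1/\kappa)^N\le1/2$, induction over rounds gives $\E\|z_t\|^4\le\kappa$ throughout. By Markov's inequality, saturation has probability at most $N^2\kappa N^{-8}$.

By the bound on $(I-\T_X)^{-1}$, each entry of $z_tz_t^\top-\Phi_{X_j}$ in round $j$ equals $q_j(x_t)-\E[q_j(x_{t+1})\mid\F_t]$, for a quadratic $q_j$ with coefficients at most $\kappa$. So $N(\hat\Phi_j-\Phi_{X_j})$ is the sum of two boundary terms and $N$ martingale differences, each with $L^2$ norm at most $\kappa$. This bounds $\varepsilon_j$. Doob's inequality for all $N^2$ differences bounds $Z$.

By \eqref{crude} and the Cauchy--Schwarz inequality, $\E[(1+\|x_t\|^2+\|u_t\|^2)1_{\mathcal A_k^c}]\lesssim N^{-2}$. In particular, each epoch ends with $\E\|x_t\|^2\lesssim1$, and this bound persists through the next probing phase. The last claim follows from $c_t+\varrho_t\le C(1+\|x_t\|^2+\|u_t\|^2)$.
\eop

Let $\Delta_k=\hat\Omega_k-\Omega$, so that $\|\Delta_k\|\le2r$. Define
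\[
\alpha=2\ \text{ if the moments are known},\qquad \alpha=\min\{p/4,2\}\ \text{ otherwise}.
\]

\begin{lemma}\label{lem:mom}
We have
\[
\|\E\Delta_k\|+\E\|\Delta_k\|^2\lesssim N^{-1}+N^{2-2\alpha},\qquad \E\|\Delta_k\|\lesssim N^{2/\alpha-2}.
\]
Almost surely $\Delta_k\to0$, and $\hat\Omega_k$ is eventually $C$-admissible for a fixed $C$.
\end{lemma}

\emph{Proof:}
With known moments, $\Delta_k=0$ for large $k$. Otherwise we bound $\Delta_{k+1}$, working first with the ideal phase of epoch $k$.

In round $j$ we have $x_{t+1}=F_jz_t+\tilde w_t$, with $\|F_j\|\le\kappa\le k$. The proof of Lemma \ref{lem:avg} applies to half rounds. So the averaged Gram matrix of the regression dominates $\Phi_{X_j}/2$, except with probability $\kappa/N$. The average of $\tilde w_tz_t^\top$ has second moment at most $\kappa/N$, and always $\|F_j-\hat F_j\|\le2k$. Hence $\E\|F_j-\hat F_j\|^2\lesssim1/N$.

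Write $e_t=\tilde w_t+v_t$, where $v_t=(F_j-\hat F_j)z_t$ is $\F_t$-measurable. Let $\operatorname{av}$ denote the average over the $N^2/2$ residual times. We have $\|v_t\|^2+\|v_t\|^4\lesssim\|F_j-\hat F_j\|^2\|z_t\|^4$. Apply \eqref{fourth} with $s$ the middle of the round, and use the bound $2k$ on the geometrically decaying term. This gives
\begin{equation}\label{vb}
\E\operatorname{av}\big(\|v_t\|^2+\|v_t\|^4\big)\lesssim1/N .
\end{equation}

Let $\chi(e)$ list the monomials of degrees one to four, and let $\chi^*=\E\chi(\tilde w)$ and $\bar D=\E\nabla\chi(\tilde w)$. Taylor's formula gives
\[
\operatorname{av}\chi(e_t)-\chi^*=\xi+\bar D\operatorname{av}v_t+\zeta,\qquad \xi=\operatorname{av}\chi(\tilde w_t)-\chi^* .
\]
Here $\zeta$ is the martingale average $\operatorname{av}(\nabla\chi(\tilde w_t)-\bar D)v_t$ plus a remainder of norm at most $C\operatorname{av}[(1+\|\tilde w_t\|^2)\|v_t\|^2+\|v_t\|^4]$. By \eqref{vb} and Lemma \ref{lem:vbe} with exponent $4/3$, the martingale average has $L^{4/3}$ norm $\lesssim N^{-2}(N^2N^{-2/3})^{3/4}=1/N$. Hence $\E\|\zeta\|\lesssim1/N$. Set $\zeta'=\|\operatorname{av}v_t\|^2+\|\zeta\|$ on $\mathcal A_k$, and $\zeta'=1$ elsewhere. Then $\E\zeta'\lesssim1/N$.

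The matrix \eqref{Omega} is a polynomial $\mathcal O$ of the raw moments. It is unchanged when the noise is translated, so its derivative $\mathcal O'$ at $\chi^*$ satisfies $\mathcal O'\bar D=0$. If $\|\xi\|\le1$ and $\zeta'<1$, the candidate is $C$-admissible, by \eqref{var} applied to the empirical law. It is then accepted, and
\begin{equation}\label{loc}
\|\Delta_{k+1}-\mathcal O'\xi\|\le C(\|\xi\|^2+\zeta').
\end{equation}
In the remaining cases $\|\Delta_{k+1}\|\le2r$. Thus, in every case,
\[
\|\Delta_{k+1}-\mathcal O'\xi\|+\|\Delta_{k+1}\|^2\le\kappa\big(\min\{\|\xi\|,\|\xi\|^2\}+\zeta'\big).
\]
The vector $\xi$ is defined on the whole probability space, and it averages $N^2/2$ centered i.i.d.\ terms. So $\E\xi=0$, and $\E\|\xi\|^\alpha\le CN^{2-2\alpha}$ by Lemma \ref{lem:vbe}. Both bounds follow, because the minimum above is at most $\|\xi\|^\alpha$ and at most $\|\xi\|$.

Finally, the residual times of successive epochs form disjoint blocks of geometrically growing size, so $\xi\to0$ a.s.\ by the strong law. Also $\zeta'\to0$ a.s.\ by Lemma \ref{lem:bc}. The last claim follows from \eqref{loc}.
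\eop

Let $(X(T),\mu(T))$ denote the iterates of the last round begun by time $T$.

\begin{theorem}\label{thm:conv}
Suppose that the Slater condition holds, or that the moments are known, or that $p>4$. Then, almost surely,
\[
X(T)\to X^*,\qquad \frac1T\sum_{t<T}c_t\to\J^*,\qquad \frac1T\sum_{t<T}\varrho_t\to\iota+\G(X^*)\le\iota .
\]
Under the Slater condition, also $\mu(T)\to\mu^*$ a.s.
\end{theorem}

\emph{Proof:}
By Lemmas \ref{lem:bc} and \ref{lem:avg}, a.s.\ for all large $k$ the event $\mathcal A_k$ holds and $\sum_j\varepsilon_j^2\le k^2$. On $\mathcal A_k$ we have $|\langle\hat\Omega_k,\Phi_{X_j}\rangle|\le\kappa\le k-1$. Therefore
\begin{equation}\label{clip}
|s_j-\langle\hat\Omega_k,\Phi_{X_j}\rangle|\le r\varepsilon_j,\qquad
|s_j-\langle\hat\Omega_k,\hat\Phi_j\rangle|\le\max\{r\varepsilon_j-1,0\}\le r^2\varepsilon_j^2 .
\end{equation}
Let $g_k$ be the nonincreasing map of Lemma \ref{lem:dual} for $\Lambda=\hat\Omega_k$. By Theorem \ref{thm:actor}, $|s_j-g_k(\mu_j)|\le\kappa/k+r\varepsilon_j$. By Lemma \ref{lem:mom} and Lemma \ref{lem:geo} with $r$ fixed, $\bar X(\mu,\hat\Omega_k)\to\bar X(\mu)$ and $g_k(\mu)\to g(\mu)$, uniformly for bounded $\mu$.

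Fix $0\le\nu<\mu^*$ and put $\epsilon=g(\nu)/2>0$. For large $k$, whenever $\mu_j\le\nu$,
\[
s_j\ge g_k(\nu)-\kappa/k-r\varepsilon_j\ge\epsilon-r^2\varepsilon_j^2/\epsilon ,
\]
and the upper projection in \eqref{upd} is inactive. Over $i$ consecutive such rounds in one epoch, the multiplier thus gains at least $i\gamma\epsilon-r^2/(\epsilon k)$. Since $\gamma N/r\to\infty$, it exceeds $\nu$ at some point of every late epoch. Each later excursion below $\nu$ meets at most two epochs and starts with a step of size at most $k^{-2}$, so its depth tends to zero. Hence $\liminf\mu(T)\ge\mu^*$. Under the Slater condition, $g(\nu)<0$ for $\nu>\mu^*$, and the symmetric argument gives $\limsup\mu(T)\le\mu^*$.

By Theorem \ref{thm:actor}, $\max_j\|X_j-\bar X(\mu_j,\hat\Omega_k)\|\le\kappa/k\to0$. This gives $X(T)\to X^*$ under the Slater condition. If that condition fails, then $\alpha>1$, and Lemmas \ref{lem:bc} and \ref{lem:mom} give
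\[
\max_j\|\bar X(\mu_j,\hat\Omega_k)-\bar X(\mu_j)\|\le\kappa\|\Delta_k\|\to0 .
\]
Part 2) of Lemma \ref{lem:dual} again gives $X(T)\to X^*$.

In round $j$, $c_t$ and $\varrho_t-\iota$ are quadratic forms in $z_t$. Their matrices are polynomial in $X_j$, and their stationary means are $\J(X_j)$ and $\G(X_j)$. Their averages over the round therefore differ from $\J^*$ and $\G(X^*)$ by at most $o(1)+C\varepsilon_j$, and $\sum_j\varepsilon_j\le k\sqrt N=o(N)$. The probing phase contributes $o(N^2)$ a.s., by Lemmas \ref{lem:bc} and \ref{lem:avg}. So the time averages converge along the ends of rounds. Consecutive such times have ratio tending to one and $c_t,\varrho_t\ge0$, so the averages converge along all times.
\eop

\begin{remark}
In the setting of \cite{Li}, Theorem \ref{thm:conv} removes the projection set and the Slater condition. It also identifies the limit as the global optimum and controls the trajectory that is actually run.
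\end{remark}

\begin{theorem}\label{thm:rate}
Under the Slater condition, Algorithm \ref{alg} satisfies the following.
\begin{enumerate}
\item $\max\{\E\Reg_T,\E\Vio_T\}\le\tilde O(T^{\max\{1/2,\,2-\alpha\}})$.
\item $\max\{\Reg_T,\Vio_T\}\le\tilde O(T^{1/\alpha})$ a.s.
\item $\E\min\{1,\|X(T)-X^*\|^2+|\mu(T)-\mu^*|^2\}\le\tilde O(T^{-\min\{1/2,\,\alpha-1\}})$.
\item Let $0<\tau<\min\{1/2,\alpha-1\}$, and add $4^{-\tau k}$ to the last diagonal entry of the candidate for $\hat\Omega_k$. Then $\E\Vio_T\le0$ for all large $T$, and $\E\Reg_T\le O(T^{1-\tau})$.
\end{enumerate}
\end{theorem}

\emph{Proof:}
Write $\Delta=\Delta_k$ and $\Phi^*=\Phi_{X^*}$. Steps 1 and 2 take place on $\mathcal A_k$.

\emph{Step 1: joint contraction.} Let $f(\mu)=\Gamma_{[0,r]}[\mu+\gamma g(\mu)]$. If $g(\mu^*)=0$, then $\gamma|g(\mu)|\le\gamma\kappa|\mu-\mu^*|\le|\mu-\mu^*|$. If $g(\mu^*)<0$, then $\mu^*=0$. In both cases $f(\mu)$ lies between $\mu$ and $\mu^*$. By \eqref{strong},
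\[
a_j:=|f(\mu_j)-\mu_j|\ge\gamma|\mu_j-\mu^*|/(Cr).
\]
By \eqref{clip} and Lemma \ref{lem:geo}, $\theta_j:=\gamma|s_j-g(\mu_j)|\le\gamma\kappa(d_j+\|\Delta\|+\varepsilon_j)$. Since $|\mu_{j+1}-f(\mu_j)|\le\theta_j$,
\[
|\mu_{j+1}-\mu^*|\le|\mu_j-\mu^*|-a_j+\theta_j,\qquad |\mu_{j+1}-\mu_j|\le a_j+\theta_j .
\]
Put $U_j=|\mu_j-\mu^*|+d_j/k$. Combining these bounds with \eqref{drec} gives
\begin{align}
U_{j+1}&\le U_j-\Big(1-\frac\kappa k\Big)a_j-\Big(\frac1{\kappa k^2}-\frac\kappa{k^3}\Big)d_j+\kappa\big(N^{-1/2}+\|\Delta\|+\varepsilon_j\big)\notag\\
&\le(1-k^{-4})U_j+\kappa\big(N^{-1/2}+\|\Delta\|+\varepsilon_j\big).\label{U}
\end{align}
Also $U_0\le\kappa$, $\|X_j-X^*\|\lesssim U_j+\|\Delta\|$ and $|s_j-\G(X^*)|\lesssim U_j+\|\Delta\|+\varepsilon_j$. Unrolling \eqref{U} and using Young's convolution inequality, we obtain
\begin{equation}\label{sq}
\sum_{j<N}\big(|\mu_{j+1}-\mu^*|^2+\|X_j-X^*\|^2+|s_j-\G(X^*)|^2\big)\lesssim
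\mathcal D:=1+N\|\Delta\|^2+\sum_{j<N}\varepsilon_j^2+Z .
\end{equation}

\emph{Step 2: first-order terms.} We use the standard inequality for projected gradient steps, as in \cite{MJY}. For $\nu\in[0,r]$,
\[
2\gamma(\nu-\mu_{j+1})s_j\le2(\nu-\mu_{j+1})(\mu_{j+1}-\mu_j)\le(\nu-\mu_j)^2-(\nu-\mu_{j+1})^2 .
\]
Let $S_i=\sum_{j<i}s_j$. Sum over $j<i$, and use \eqref{sq} and $(\mu_{j+1}-\mu^*)\G(X^*)\le0$. This gives
\[
(\nu-\mu^*)S_i\le\frac{r^2}{2\gamma}+\sum_{j<i}(\mu_{j+1}-\mu^*)\big(s_j-\G(X^*)\big)\lesssim\mathcal D .
\]
The choices $\nu=\mu^*+1$ and $\nu=0$ yield $S_i\lesssim\mathcal D$ and $-\mu^*S_i\lesssim\mathcal D$. Next,
\[
\langle\hat\Omega_k,\hat\Phi_j\rangle=\G(X_j)+\langle\Delta,\Phi^*\rangle+\langle\Delta,\Phi_{X_j}-\Phi^*\rangle+\langle\hat\Omega_k,\hat\Phi_j-\Phi_{X_j}\rangle .
\]
By \eqref{clip} and \eqref{sq}, $|S_i-\sum_{j<i}\G(X_j)-i\langle\Delta,\Phi^*\rangle|\lesssim\mathcal D$. Finally, $\J(X_j)-\J^*+\mu^*\G(X_j)=d(X_j,\mu^*)^2\le\kappa\|X_j-X^*\|^2$. Hence, for all $i\le N$,
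\begin{equation}\label{first}
\sum_{j<i}\G(X_j)+i\langle\Delta,\Phi^*\rangle\lesssim\mathcal D,\qquad
\sum_{j<i}\big(\J(X_j)-\J^*\big)-\mu^*i\langle\Delta,\Phi^*\rangle\lesssim\mathcal D .
\end{equation}

\emph{Step 3: the trajectory.} On $\mathcal A_k$, write $c_t=z_t^\top P(X_j)z_t$ in round $j$, with $P$ polynomial. The average cost of the round is
\[
\J(X_j)+\langle P(X^*),\hat\Phi_j-\Phi_{X_j}\rangle+\langle P(X_j)-P(X^*),\hat\Phi_j-\Phi_{X_j}\rangle .
\]
The partial sums of the last two terms are $\lesssim\mathcal D$. The same holds for $\varrho_t-\iota$, with $\G$ in place of $\J$.

Let $T$ lie in epoch $k$ or be its end, and let $i$ be the number of its rounds begun before $T$. Since $c_t,\varrho_t\ge0$, completing an unfinished round lowers $\Reg$ and $\Vio$ by at most $CN$. By \eqref{first}, the increments of $\Reg$ and $\Vio$ from the start of the epoch to $T$ are at most
\begin{equation}\label{incr}
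\mu^*iN\langle\Delta,\Phi^*\rangle+Y_k\qquad\text{and}\qquad-iN\langle\Delta,\Phi^*\rangle+Y_k ,
\end{equation}
respectively. Here $Y_k\ge0$ does not depend on $T$. It consists of the cost and risk of the probing phase, a term $\lesssim N\mathcal D$ on $\mathcal A_k$, and on $\mathcal A_k^c$ the cost and risk of the control phase plus $\kappa N^2$. By Lemma \ref{lem:avg}, $\E Y_k\lesssim N+N^2\E\|\Delta\|^2$.

The index $i$ is deterministic. By Lemma \ref{lem:mom}, the expectations of \eqref{incr} are therefore $\lesssim N+N^{4-2\alpha}$. Summing over epochs proves 1); the finitely many initial epochs contribute a constant by \eqref{crude}. Both expressions in \eqref{incr} are also at most $CN^2\|\Delta\|+Y_k$, whose mean is $\lesssim N^{2/\alpha}$. Lemma \ref{lem:bc} proves 2).

\emph{Step 4: the remaining claims.} By \eqref{U} and Minkowski's inequality,
\[
\E_kU_j^2\lesssim(1-k^{-4})^{2j}\,\E_kU_0^2+N^{-1}+N^{2-2\alpha}.
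\]
At $j=N$ the first term is negligible. Since $\mu_N\le r$ on $\mathcal A_k^c$, the multiplier passed to the next epoch has mean square error $\lesssim N^{-1}+N^{2-2\alpha}$. Together with $d_0\lesssim N^{-1/2}$, this bounds $\E_{k+1}U_0^2$, and hence every $\E_{k+1}U_j^2$, at the same order. This proves 3).

For 4), the proof of Lemma \ref{lem:mom} applies unchanged to $\Delta$ minus the added term, and \eqref{incr} remains valid. The last diagonal entry of $\Phi^*$ is one. Thus $\E\langle\Delta,\Phi^*\rangle=(1+o(1))N^{-2\tau}$ and $\E Y_k=o(N^{2-2\tau})$. A complete epoch lowers $\E\Vio$ by at least $(1-o(1))N^{2-2\tau}$, while an incomplete one raises it by at most $o(N^{2-2\tau})$. Each epoch adds at most $O(N^{2-2\tau})$ to $\E\Reg$.
\eop

\begin{remark}
For $4<p<8$, the moments can be estimated only to accuracy $T^{4/p-1}$ in the worst case \cite{DLLO}, and this error sets the almost sure rate. It enters \eqref{incr} linearly, however, so only its bias and its mean square affect the expectation. This is why we use plain empirical moments, rather than a confidence bound or an estimator that trades bias for lighter tails.
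\end{remark}

We turn to optimality. Fix $A,B,Q,R,\iota,x_0$ and $p\in[4,8)$. The noise laws with finite $p$th moment form a complete metric space under $\int(1+\|w\|^p)\,d|\pi-\pi'|$. Let $\mathcal U_p$ consist of those with $W\succ0$, the Slater condition, and $\mu^*>0$. This set is open. Indeed, $\mu^*>0$ means $g(0)>0$, and $\bar X(0)$ consists of the Riccati gain and an offset linear in $\bar w$. A \emph{controller} below is any sequence of measurable maps from the history and a random seed to the input.

\begin{theorem}\label{thm:low}
Let $a_T\ge1$ be nondecreasing. In 1) and 2), fix a controller that may depend on all problem data except the noise law.
\begin{enumerate}
\item If $a_T=o(T^{2-p/4})$, the laws for which $\sup_T\max\{\E\Reg_T,\E\Vio_T\}/a_T<\infty$ form a meager subset of $\mathcal U_p$.
\item If $a_T=o(T^{4/p})$, the laws for which $\sup_T\max\{\Reg_T,\Vio_T\}/a_T<\infty$ a.s.\ form a meager subset of $\mathcal U_p$.
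\item Let $n=m=Q=R=1$, $w_t\sim\mathcal N(0,1)$ and $(A,B)\in(0.9,1.1)^2$, with $\iota$ so large that the constraint is inactive. Fix a controller that does not depend on $(A,B)$. If $a_T=o(\sqrt T)$, the pairs with $\sup_T\E\Reg_T/a_T<\infty$ form a meager set.
\end{enumerate}
\end{theorem}

\emph{Proof:}
At $(X^*,\mu^*)$ we have $H=0$. Put $V(x)=\mathcal Q(x,-X^*z)-\mu^*z^\top\Omega z$. By \eqref{var}, \eqref{bell} and \eqref{adv}, every controller satisfies
\begin{equation}\label{id}
\Reg_s+\mu^*\Vio_s=\sum_{t<s}\|\Upsilon^{1/2}(u_t+X^*z_t)\|^2+V(x_0)-V(x_s)+\mathsf M_s .
\end{equation}
Here $\mathsf M_s=\sum_{t<s}(V(x_{t+1})-\E[V(x_{t+1})\mid\F_t])$, and its increments have conditional variance at most $C(1+\|x_t\|^2+\|u_t\|^2)$. We claim that, if all $\E c_t$ are finite,
\begin{equation}\label{weak}
\E\Reg_T+\mu^*\E\Vio_T\ge-C\qquad\text{for all }T.
\end{equation}
Let $s$ minimize the left side over $\{0,\dots,T\}$. Comparing $s$ with $s-j$ gives $\E c_{s-j}\le j(\J^*+\mu^*\iota)$. Then $\E\|x_s\|^2\le C$ by \eqref{det}, and \eqref{id} proves the claim.

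\emph{Reduction to two laws.} For an integer $M$, let $\mathcal C_M\subset\mathcal U_p$ be defined in case 1) by $\E\Reg_T,\E\Vio_T\le Ma_T$ for all $T$. In case 2), define it by $\PP(\Reg_T,\Vio_T\le Ma_T\ \forall T)\ge3/4$. These sets cover the sets in the statement.

They are also closed. If $\pi_i\to\pi$, the laws of finite trajectories converge in total variation, and the nonnegative functions $\varrho(x,u)$ converge pointwise. Moreover $\limsup\J^*(\pi_i)\le\J^*(\pi)$, because the policies $\bar X(\mu)$ with $\mu\downarrow\mu^*$ are strictly feasible and nearly optimal. Fatou's lemma gives closedness in both cases. It remains to show that $\mathcal C_M$ has no interior point.

Suppose $\pi$ is one. Since $\mu^*>0$ forces $Q\ne0$, we can choose $v$ with $v^\top Qv=1$. For $L\ge1$ and $q=\epsilon L^{-p}$, let $\pi'$ be the law of $w+\sigma Lv$. Here $\sigma$ is independent of $w\sim\pi$, equals $\pm1$ with probability $q/2$ each, and is zero otherwise. The distance from $\pi$ to $\pi'$ is at most $CqL^p=C\epsilon$. Fix $\epsilon\le1/2$ so small that $\pi'\in\mathcal C_M$ for every $L\ge1$. Primes will refer to $\pi'$. With $y=Ax+Bu+w$, the three terms of
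\[
(y+\sigma Lv)^\top Q(y+\sigma Lv)=y^\top Qy+2\sigma Lv^\top Qy+\sigma^2L^2
\]
are uncorrelated given $(x,u)$. Hence
\begin{equation}\label{jump}
\varrho'(x,u)\ge\varrho(x,u)+qL^4/2 .
\end{equation}
Run both systems with the same seed and the same $w_t$. They coincide up to time $T$ on the event $\sigma_0=\dots=\sigma_{T-1}=0$. This event is independent of the unprimed trajectory and has probability $\theta\ge1-qT$.

\emph{Case 1).} Take $L^4=4\iota T$. By \eqref{jump} and $\varrho\ge0$,
\[
\E\Vio_T'+\iota T\ge2\iota qT^2+\theta(\E\Vio_T+\iota T),\qquad\text{so}\qquad \E\Vio'_T\ge\iota qT^2+\theta\,\E\Vio_T .
\]
By \eqref{weak}, $\E\Vio_T\ge-(C+Ma_T)/\mu^*$. Since $\E\Vio'_T\le Ma_T$, we get $qT^2=O(a_T)$. But $qT^2$ is a fixed multiple of $T^{2-p/4}$, a contradiction.

\emph{Case 2).} Take $L^p=8\epsilon T$, so that $q=1/(8T)$. With probability at least $3/8$, the trajectories coincide up to $T$ and both satisfy the bounds defining $\mathcal C_M$. On this event, \eqref{jump} gives, for large $T$ and all $s\in[T/2,T]$,
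\[
\Reg_s+\mu^*\Vio_s\le(1+\mu^*)Ma_T-\mu^*L^4/32\le-T^{4/p}/C .
\]
On the same event $\sum_{t<T}c_t\le CT$. After discarding probability $1/8$, we also have $\sum_{t<T}\|w_t\|^2\le CT$. Then \eqref{det} gives $\sum_{t\le T}\|x_t\|^2\le CT$. So the predictable variation of $\mathsf M$ at $T$ is at most $CT$, and $\|x_s\|\le C$ for some $s\in[T/2,T]$. By \eqref{id}, $\mathsf M_s\le-T^{4/p}/C$ at that time. Stop $\mathsf M$ before its predictable variation exceeds $CT$. Doob's inequality then bounds the probability of this event by $CT^{1-8/p}\to0$. This contradicts the lower bound $1/4$.

\emph{Case 3).} We adapt the perturbation of \cite{SF}. The set of pairs with $\E\Reg_T\le Ma_T$ for all $T$ is closed, by Fatou's lemma applied to the trajectory densities. Suppose $(A,B)$ is an interior point, with optimal gain $K$ and Riccati solution $P$. Let $K'$ be the optimal gain for $(A+hK,B+h)$. Differentiating the Riccati equations gives $dK'/dh=PA/(1+B^2P)^2\neq0$ at $h=0$. Take $h=T^{-1/4}$.

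Choose $s\in[T/2,T)$ with $\E x_s^2\le C$ under both systems. By \eqref{id}, $\sum_{t<s}(u_t+Kx_t)^2$ has mean at most $Ca_T$ under the first system, and $\sum_{t<s}(u_t+K'x_t)^2$ has mean at most $Ca_T$ under the second. The relative entropy of the first trajectory law to the second, up to time $s$, is $\frac{h^2}2\E\sum_{t<s}(u_t+Kx_t)^2\to0$. By the inequalities of Pinsker and Markov, both sums are at most $Ca_T$ with probability at least $1/2$ under the first system. On that event $h^2\sum_{t<s}x_t^2\le Ca_T$. However, $\PP(|x_{t+1}|\ge1\mid\F_t)\ge0.3$, so $\sum_{t<s}x_t^2\ge T/C$ with probability tending to one. Thus $\sqrt T\le Ca_T$, a contradiction.
\eop

\begin{remark}
By Lemma \ref{lem:baire}, each lower bound applies to a dense set of fixed instances. It therefore matches Theorem \ref{thm:rate} even though the constants there depend on the instance. Part 3) is a fixed-instance form of the known $\sqrt T$ bound \cite{SF}, included for completeness. Parts 1) and 2) build on the rare-outlier construction from mean estimation \cite{DLLO}. In part 1) the outlier is so large that the entire risk budget $\iota T$ cannot compensate for it, which produces the exponent $2-p/4$.
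\end{remark}

\section{Example}

Let $A=B=Q=R=1$, let the noise be symmetric with unit variance and $p$ finite moments, and set $\iota=m_4+4h$ with $0\le h\le1/6$. Write $\bar x$ for the stationary mean and $\Sigma=1/(1-(1-K)^2)$ for the stationary variance. Then
\[
\J(X)=(1+K^2)\Sigma+\bar x^2,\qquad \G(X)=4(\Sigma+\bar x^2-1-h).
\]
The unconstrained gain $(\sqrt5-1)/2$ has $\Sigma-1>1/6$. So the constraint binds, and $X^*=[\,1-\sqrt{h/(1+h)},\ 0\,]$.

If $h>0$ and $p<8$, the noise law belongs to $\mathcal U_p$, which is therefore nonempty. For $p=6$, the optimal rates on this class are at most $\tilde O(T^{1/2})$ in expectation but $T^{2/3}$, up to logarithms, almost surely. If $h=0$, the only feasible policy is $[1,0]$. There $\nabla\G=0$ and $\nabla\J\ne0$, so no finite multiplier exists. Theorem \ref{thm:conv} still applies when the moments are known or $p>4$. Finally, a permanent exploration noise of variance above $h$ makes every affine policy infeasible. Exploration must therefore fade if the constraint is to hold along the trajectory.

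\section{Conclusion}

We gave an actor--critic algorithm that learns the optimal RC-LQR policy from one trajectory and one stabilizing gain. Its expected regret and violation have the optimal exponent for every moment order $p\ge4$, and its almost sure exponent is optimal for $p<8$ when the noise law is unknown. The constants and logarithmic factors are not optimized, and the initial transient allowed by the proofs is long. Sharp logarithmic factors and rates without strict feasibility remain open.

\begin{thebibliography}{99}
\bibitem{SF} M. Simchowitz and D. J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.
\bibitem{LM} Y. Lu and Y. Mo, ``Almost surely $\sqrt T$ regret for adaptive LQR,'' arXiv:2301.05537, 2023.
\bibitem{HJA} S. Hutchinson, N. Jiang, and M. Alizadeh, ``Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator,'' arXiv:2604.22158, 2026.
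\bibitem{TK} A. Tsiamis, D. S. Kalogerias, L. F. O. Chamon, A. Ribeiro, and G. J. Pappas, ``Risk-constrained linear-quadratic regulators,'' in \emph{Proc. IEEE CDC}, 2020.
\bibitem{ZYB1} F. Zhao, K. You, and T. Ba\c sar, ``Infinite-horizon risk-constrained linear quadratic regulator with average cost,'' in \emph{Proc. IEEE CDC}, 2021.
\bibitem{ZYB2} F. Zhao, K. You, and T. Ba\c sar, ``Global convergence of policy gradient primal--dual methods for risk-constrained LQRs,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{Kwon} K. Kwon, L. Ye, V. Gupta, and H. Zhu, ``Model-free learning for risk-constrained linear quadratic regulator with structured feedback in networked systems,'' arXiv:2204.01779, 2022.
\bibitem{TL} S. Talebi and N. Li, ``Ergodic-risk constrained policy optimization: The linear quadratic case,'' arXiv:2503.05878, 2025.
\bibitem{Fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.
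\bibitem{Yang} Z. Yang, Y. Chen, M. Hong, and Z. Wang, ``Provably global convergence of actor-critic: A case for linear quadratic regulator with ergodic cost,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{KTR} K. Krauth, S. Tu, and B. Recht, ``Finite-time analysis of approximate policy iteration for the linear quadratic regulator,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{Li} W. Li and A. A. Malikopoulos, ``Actor--critic learning for risk-constrained linear quadratic regulation,'' arXiv:2510.22267, 2025.
\bibitem{vBE} B. von Bahr and C.-G. Esseen, ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{BB} S. J. Bradtke and A. G. Barto, ``Linear least-squares algorithms for temporal difference learning,'' \emph{Mach. Learn.}, vol. 22, 1996.
\bibitem{HS} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
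\bibitem{MJY} M. Mahdavi, R. Jin, and T. Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, ``Sub-Gaussian mean estimators,'' \emph{Ann. Statist.}, vol. 44, 2016.
\end{thebibliography}

\end{document}
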